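\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\tr}{tr}
\newcommand{\smin}{\sigma_{\min}}
\newcommand{\cN}{\mathcal{N}}

\title{A Short Proof of Global Convergence for\\ Hierarchical Natural Actor-Critic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Luo, Yang, Wang and Kolar showed that a hierarchical natural actor-critic algorithm converges linearly for the linear quadratic regulator (LQR) with partially exchangeable agents. Their proof controls the critic's error through perturbation bounds for Lyapunov equations. We give an elementary proof that needs no such bounds. The squared error is charged to a small fraction of the stage cost. This yields one matrix inequality, which both shows that the next policy is stable and bounds its cost. We keep the full range of stepsizes and the exact iteration bound of the original theorem, under an explicit and weaker requirement on the critic.
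\end{abstract}

\noindent\textbf{Keywords:} Linear Quadratic Regulator, Natural Policy Gradient, Actor-Critic Algorithms, Partial Exchangeability, Lyapunov Inequality

\section{Introduction}

A large multi-agent control problem becomes tractable when its agents come in a few types. For an LQR with $L$ subpopulations of exchangeable agents, passing to subpopulation means and deviations from them leaves $L+1$ regulators whose dimensions do not grow with the population \citep{arabneydi2016}. \citet{luo2019} run natural actor-critic on each of these regulators. Their main theorem (Theorem~2 there) states that, with an accurate enough critic, the total cost converges linearly to the optimum from any stable initial policy.

The difficulty lies in the critic's error. An inexact step may leave the set of stable policies. Moreover, the usual formula for the change in cost holds only if the new policy is stable, and it contains the stationary covariance of that policy. The standard remedy is to introduce the exact step, analyze it, and then transfer stability and cost bounds to the actual step by perturbation estimates.

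We analyze the actual step directly. Let $P_K$ be the value matrix of a gain $K$, let $E_K$ be its natural gradient, and let $G$ be the result of a step of size $\eta$ with gradient error at most $\delta$. For admissible $\eta$ and $\delta$, completing a square shows that $G$ is stable and that
\[
(1-\theta)P_G\preceq P_K-\tfrac{\eta}{2}E_K^\top E_K,
\qquad \theta=2\eta\delta^2/\smin(Q),
\]
where $Q$ is the state cost matrix. This has three consequences. First, the theorem follows by taking a trace and using gradient domination, which comes from the same algebraic identity. The exact step, the covariance of the new policy, and all bounds on $\|K\|$ and $\|A-BK\|$ disappear from the proof. Second, the tolerance for the critic becomes explicit, and has order $\sqrt\epsilon$ for target accuracy $\epsilon$. Third, the estimate stays valid near the optimum, which is needed when one subsystem converges before the others.

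\subsection{Related Work}

Policy optimization for LQR rests on the advantage identity and the gradient domination inequality of \citet{fazel2018}. We use both and include their short proofs. \citet{yang2019} applied them to natural actor-critic by comparing inexact steps with exact ones. \citet{luo2019} follow this route and take their perturbation bounds from \citet{fazel2018}.

The closest work, and the most direct earlier treatment of inexact natural gradient steps that we know of, is Section~3 of \citet{ju2025}. They show that the error enters quadratically, let the cost exceed its initial value by a constant factor, and prove descent until the target accuracy is reached. Our analysis shares these three features. Their one-step bound, however, assumes that the new gain is stable and involves its covariance. To close the argument they import two further results from \citet{fazel2018}: stability of the exact step, and a perturbation bound for the covariance. Lemma~\ref{lem:step} below replaces this entire chain. Their stepsize is also at most half of the largest one allowed here. \citet{zhou2023} obtain a quadratic error term as well, assuming that the iterates are uniformly stable. \citet{cui2025} study perturbed gradient methods through input-to-state stability, and \citet{li2026} analyze stochastic policy gradient starting from known local smoothness bounds.

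Using the current value matrix as a Lyapunov function for the next gain is a classical idea from policy iteration \citep{hewer1971}. \citet{abbasi2019} use it for approximate policy iteration, where stability follows because the stage cost exceeds the estimation error. For exact natural gradient steps, \citet{zhang2021} use a certificate of this kind, and \citet{bu2019} show that the value matrices decrease. Our contribution is to combine this certificate with the quadratic error bound, in a multiplicative form that settles stability and cost together.

The decomposition of partially exchangeable systems is due to \citet{arabneydi2016}, and we reprove it for completeness. Similar decompositions underlie the policy gradient results of \citet{carmona2019} and \citet{fathi2020}.

\subsection{Notation}

The symbol $\|\cdot\|$ stands for the Euclidean or operator norm, and $\|\cdot\|_{\mathrm F}$ for the Frobenius norm. We write $\rho$ for the spectral radius, $\smin$ for the least singular value, and $\preceq$ for the semidefinite order on symmetric matrices.

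\section{Background}\label{sec:background}

An LQR instance $(A,B,Q,R,\Phi,Z)$, with $Q,R,\Phi\succ0$ and $Z\succeq0$, has dynamics, policy and stage cost
\[
x_{t+1}=Ax_t+Bu_t+w_t,\qquad u_t=-Kx_t+z_t,\qquad x_t^\top Qx_t+u_t^\top Ru_t .
\]
The disturbances $w_t\sim N(0,\Phi)$, the exploration noises $z_t\sim N(0,Z)$ and the square-integrable initial state are independent. Put
\[
F_K=A-BK,\qquad S_K=Q+K^\top RK,\qquad W=\Phi+BZB^\top .
\]
The gain $K$ is \emph{stable} if $\rho(F_K)<1$. In that case the series $P_K=\sum_{t\ge0}(F_K^t)^\top S_KF_K^t$ and $\Sigma_K=\sum_{t\ge0}F_K^tW(F_K^t)^\top$ converge, and
\begin{equation}\label{eq:lyap}
P_K=S_K+F_K^\top P_KF_K,\qquad \Sigma_K=W+F_K\Sigma_KF_K^\top .
\end{equation}
Since $\mathbb E[x_tx_t^\top]\to\Sigma_K$, the expected time-average cost is
\begin{equation}\label{eq:cost}
J(K)=\tr(S_K\Sigma_K)+\tr(RZ)=\tr(P_KW)+\tr(RZ).
\end{equation}
Define
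\[
H_K=R+B^\top P_KB,\qquad E_K=H_KK-B^\top P_KA=RK-B^\top P_KF_K .
\]
The matrix $E_K$ is the natural gradient direction that the critic estimates. For any gain $G=K+\Delta$, stable or not, substituting $F_G=F_K-B\Delta$ and using \eqref{eq:lyap} gives the advantage identity
\begin{equation}\label{eq:adv}
S_G+F_G^\top P_KF_G-P_K=\Delta^\top E_K+E_K^\top\Delta+\Delta^\top H_K\Delta .
\end{equation}

We use one classical fact, and only to define the optimum. If some gain is stable, then there is a stable gain $K_*$ with $E_{K_*}=0$, given by the discrete algebraic Riccati equation \citep{anderson2007}. This gain minimizes $J$, as Lemma~\ref{lem:dom} also shows.

\section{Hierarchical Multi-Agent LQR}\label{sec:model}

Consider an instance whose state and action are stacked from those of finitely many agents. We call it the \emph{joint system} and write $C$ for its time-average cost. The agents are partitioned into subpopulations $\cN^1,\dots,\cN^L$ of sizes $m_1,\dots,m_L$. Agents in one subpopulation have the same state and action dimensions.

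\begin{definition}[Partial exchangeability]\label{def:exch}
The joint system is \emph{partially exchangeable} if swapping two agents of one subpopulation preserves the dynamics and the cost. Equivalently, the blocks of each $X\in\{A,B,Q,R\}$ satisfy $X^{\pi(i)\pi(j)}=X^{ij}$ for every permutation $\pi$ that maps each $\cN^l$ to itself.
\end{definition}

We assume this throughout. For a joint vector $v=(v^i)$, define its means and deviations by
\[
\bar v^l=\frac1{m_l}\sum_{i\in\cN^l}v^i,\qquad
\bar v=(\bar v^1,\dots,\bar v^L),\qquad
\tilde v^i=v^i-\bar v^l\quad(i\in\cN^l).
\]
A \emph{hierarchical policy} $K=(K^1,\dots,K^{L+1})$ plays
\begin{equation}\label{eq:policy}
\tilde u_t^i=-K^l\tilde x_t^i+\tilde z_t^i\quad(i\in\cN^l),\qquad
\bar u_t=-K^{L+1}\bar x_t+\bar z_t .
\end{equation}
We identify $K$ with the joint gain that it induces.

\section{Main Results}

We reduce the joint system to $L+1$ small instances in \S\ref{sec:decomp} and recall the algorithm in \S\ref{sec:algo}. The convergence theorem is stated in \S\ref{sec:conv} and proved in \S\ref{sec:proof}.

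\subsection{Decomposition into Auxiliary Systems}\label{sec:decomp}

Let $X\in\{A,B,Q,R\}$. By Definition~\ref{def:exch}, there are matrices $X_l$ and $\breve X^{lk}$ such that
\begin{equation}\label{eq:blocks}
X^{ij}=\mathbf 1\{i=j\}X_l+\breve X^{lk}\qquad(i\in\cN^l,\ j\in\cN^k).
\end{equation}
This defines $A_l,B_l,Q_l,R_l$ for $l\le L$. Let $\Phi_l$ and $Z_l$ be the averages over $i\in\cN^l$ of the covariances of $\tilde w_t^i$ and $\tilde z_t^i$.

For the mean field, let $X_\circ$ have blocks $X_\circ^{lk}=\mathbf 1\{l=k\}X_l+m_k\breve X^{lk}$. Set $A_{L+1}=A_\circ$ and $B_{L+1}=B_\circ$, and let $Q_{L+1}$ and $R_{L+1}$ have blocks $m_lQ_\circ^{lk}$ and $m_lR_\circ^{lk}$. Let $\Phi_{L+1}$ and $Z_{L+1}$ be the covariances of $\bar w_t$ and $\bar z_t$, and put $m_{L+1}=1$.

These are the auxiliary systems of \citet{luo2019}, who take each $Z_l$ to be a multiple of the identity. A subpopulation with one agent has no deviations, so its auxiliary system is omitted, with no other change below.

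\begin{proposition}\label{prop:decomp}
Each $(A_l,B_l,Q_l,R_l,\Phi_l,Z_l)$ is an LQR instance. Let $J_l$ be its cost, and put $C_l=m_lJ_l$. If every $K^l$ is stable for its instance, then $K$ is stable and
\[
C(K)=\sum_{l=1}^{L+1}C_l(K^l).
\]
The optimal gains $K_*^l$ of these instances form an optimal gain $K_*$ of the joint system.
\end{proposition}

The proof is in \S\ref{pf:decomp}.

\subsection{Hierarchical Natural Actor-Critic}\label{sec:algo}

At iteration $n$, the critic simulates the policy $K_n$. For each auxiliary system it returns an estimate $\widehat E_{l,n}$ of $E_{K_n^l}$. The actor then sets
\[
K_{n+1}^l=K_n^l-\eta_l\widehat E_{l,n},\qquad l=1,\dots,L+1 .
\]
As in the original theorem, the critic enters only through an assumed bound on its error. Our argument is deterministic, so it applies on any event where that bound holds.

\subsection{Global Convergence}\label{sec:conv}

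Fix $\epsilon>0$ and define
\[
M_l=\frac{\|\Sigma_{K_*^l}\|}{\eta_l\,\smin(\Phi_l)\,\smin(R_l)},\qquad
M=\max_lM_l,\qquad
\kappa_l=\frac{16\,\|\Sigma_{K_*^l}\|}{\smin(\Phi_l)\,\smin(Q_l)\,\smin(R_l)} .
\]

\begin{assumption}\label{as:stable}
Each initial gain $K_0^l$ is stable.
\end{assumption}

\begin{assumption}\label{as:step}
For each $l$, we have $0<\eta_l\le\big[\|R_l\|+\|B_l\|^2J_l(K_0^l)/\smin(\Phi_l)\big]^{-1}$.
\end{assumption}

\begin{assumption}\label{as:critic}
For all $l$ and $n$, we have $\|\widehat E_{l,n}-E_{K_n^l}\|\le\delta_{l,n}$, where
\[
\kappa_l\,\delta_{l,n}^2\le\min\Big\{1,\ \frac{M_l}{M}\cdot\frac{\epsilon}{(L+1)\,C_l(K_0^l)}\Big\}.
\]
\end{assumption}

Note that $M_l\ge1$, because $\Sigma_{K_*^l}\succeq\Phi_l$ and $\eta_l\|R_l\|\le1$.

\begin{theorem}[Global convergence]\label{thm:main}
Under Assumptions~\ref{as:stable}--\ref{as:critic}, every $K_n$ is stable, and the gap $g_n=C(K_n)-C(K_*)$ satisfies
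\begin{equation}\label{eq:main}
g_{n+1}-\frac\epsilon3\le\Big(1-\frac1{2M}\Big)\Big(g_n-\frac\epsilon3\Big).
\end{equation}
In particular, $C(K_{n+1})<C(K_n)$ whenever $g_n>\epsilon/3$, and once the gap is at most $\epsilon$ it remains so. Moreover, $C(K_N)-C(K_*)\le\epsilon$ for every
\[
N>2M\log\big\{[C(K_0)-C(K_*)]\,(L+1)/\epsilon\big\}.
\]
\end{theorem}

The constant $M$ and the bound on $N$ are those of \citet{luo2019}. The next two remarks compare the rest of the statement with theirs. They are not used in the proof.

\begin{remark}[The original hypotheses imply ours]
Assumptions~\ref{as:stable} and~\ref{as:step} are the original ones. For the critic, \citet{luo2019} require that $\delta_{l,n}$ be sufficiently small and that
\[
\delta_{l,n}\le\frac{\epsilon}{2M_l\,(L+1)\,\Lambda\big(\|K_n^l\|,C_l(K_0^l)\big)},
\]
where $\Lambda$ is a problem-dependent polynomial supplied by the proof. We may take $\Lambda(x,y)=(1+y)\max_k(\sqrt{\kappa_k}\,M/M_k)$. Their condition then gives
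\[
\sqrt{\kappa_l}\,\delta_{l,n}\le\frac{M_l}{M}\cdot\frac{\epsilon}{(L+1)(1+C_l(K_0^l))}.
\]
``Sufficiently small'' need only mean $\sqrt{\kappa_l}\,\delta_{l,n}\le1$. This is automatic for $\epsilon\le1$, the range treated in their proof. Hence $\kappa_l\delta_{l,n}^2\le\sqrt{\kappa_l}\,\delta_{l,n}$, and Assumption~\ref{as:critic} follows.

Their paper uses one symbol for $J_l$ and $C_l$, and both readings are covered. The stepsize condition with $J_l$ is the weaker of the two. If $J_l$ is meant inside $\Lambda$, multiply $\Lambda$ by $\max_l m_l$.
\end{remark}

\begin{remark}[Monotonicity]
The original statement calls $C(K_n)$ decreasing without qualification, while its proof argues this only when the gap is at least the target accuracy. Some restriction is necessary: if $K_0=K_*$, any nonzero critic error moves the gain off the unique optimum and raises the cost. Theorem~\ref{thm:main} gives descent down to $\epsilon/3$.

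Descent at every step is recovered if the tolerances shrink with the gap. Indeed, the proof of \eqref{eq:main} at step $n$ uses the bound involving $\epsilon$ only at that step. If that bound also holds with $g_n$ in place of $\epsilon$, as it does for an exact critic, then $g_{n+1}\le(1-\frac1{3M})g_n$.
\end{remark}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

We first treat a single instance, in the notation of \S\ref{sec:background}. Write $\phi,q,r$ for the least eigenvalues of $\Phi,Q,R$, and put
\[
\lambda=\frac{\eta\phi r}{2\|\Sigma_{K_*}\|},\qquad \kappa=\frac{16\|\Sigma_{K_*}\|}{\phi qr}.
\]

\begin{theorem}[One instance]\label{thm:single}
Let $K_0$ be stable and let $0<\eta\le[\|R\|+\|B\|^2J(K_0)/\phi]^{-1}$. Let $K_{n+1}=K_n-\eta(E_{K_n}+D_n)$, where $\|D_n\|\le\delta_n$ and $\kappa\delta_n^2\le1$. Then every $K_n$ is stable, and
\begin{equation}\label{eq:single}
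J(K_{n+1})-J(K_*)\le(1-\lambda)\,[J(K_n)-J(K_*)]+\tfrac13\lambda\kappa\delta_n^2\,J(K_0).
\end{equation}
\end{theorem}

We need two lemmas. Each is proved in \S\ref{sec:technical} by completing a square in \eqref{eq:adv}. The first is due to \citet{fazel2018}.

\begin{lemma}[Gradient domination]\label{lem:dom}
If $K$ and $G$ are stable, then $J(K)-J(G)\le\|\Sigma_G\|\,\|E_K\|_{\mathrm F}^2/r$.
\end{lemma}

\begin{lemma}[One inexact step]\label{lem:step}
Let $K$ be stable and let $0<\eta\|H_K\|\le4/3$. Let $G=K-\eta(E_K+D)$, where $\|D\|\le\delta$ and $\theta:=2\eta\delta^2/q<1$. Then $G$ is stable, and
\[
(1-\theta)P_G\preceq P_K-\tfrac\eta2E_K^\top E_K .
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:single}]
We show by induction that $K_n$ is stable and $J(K_n)\le\frac43J(K_0)$. This holds for $n=0$. Suppose it holds for $n$. By \eqref{eq:cost}, $\|P_{K_n}\|\le J(K_n)/\phi$, so $\eta\|H_{K_n}\|\le4/3$. We have $\lambda\le1/2$, since $\eta r\le1$ and $\Sigma_{K_*}\succeq\Phi$. Also
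\[
\theta=2\eta\delta_n^2/q=\lambda\kappa\delta_n^2/4\le\lambda/4 .
\]
Thus Lemma~\ref{lem:step} applies, and $K_{n+1}$ is stable. Take the trace of its inequality against $W\succeq\phi I$, and then use Lemma~\ref{lem:dom} with $G=K_*$. Since $\tr(RZ)\ge0$, this gives
\begin{equation}\label{eq:scalar}
(1-\theta)J(K_{n+1})\le J(K_n)-\tfrac{\eta\phi}2\|E_{K_n}\|_{\mathrm F}^2\le(1-\lambda)J(K_n)+\lambda J(K_*).
\end{equation}
As $J(K_*)\le J(K_0)$, the right side is at most $\frac43(1-\lambda/4)J(K_0)\le\frac43(1-\theta)J(K_0)$. Hence $J(K_{n+1})\le\frac43J(K_0)$, which closes the induction. It follows that $\theta J(K_{n+1})\le\frac13\lambda\kappa\delta_n^2J(K_0)$, and adding this to \eqref{eq:scalar} yields \eqref{eq:single}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Theorem~\ref{thm:single} to auxiliary system $l$, for which $\lambda=1/(2M_l)$, and multiply \eqref{eq:single} by $m_l$. By Assumption~\ref{as:critic}, the gap $g_{l,n}=C_l(K_n^l)-C_l(K_*^l)\ge0$ satisfies
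\[
g_{l,n+1}\le\Big(1-\frac1{2M}\Big)g_{l,n}+\frac{\epsilon}{6M(L+1)} .
\]
By Proposition~\ref{prop:decomp}, $K_n$ is stable, and summing over $l$ gives \eqref{eq:main}. The two claims that follow \eqref{eq:main} are immediate from it. Finally, for $N$ as in the statement, iterating \eqref{eq:main} gives
\[
g_N\le e^{-N/(2M)}g_0+\frac\epsilon3\le\frac{\epsilon}{L+1}+\frac\epsilon3<\epsilon.\qedhere
\]
\end{proof}

\section{Technical Proofs}\label{sec:technical}

\subsection{Proof of Proposition~\ref{prop:decomp}}\label{pf:decomp}

For $i\in\cN^l$, \eqref{eq:blocks} gives $(Xv)^i=X_l\tilde v^i+(X_\circ\bar v)^l$. Deviations sum to zero in each subpopulation, so $Xv$ has deviations $X_l\tilde v^i$ and mean $X_\circ\bar v$. Therefore
\[
\tilde x_{t+1}^i=A_l\tilde x_t^i+B_l\tilde u_t^i+\tilde w_t^i,\qquad
\bar x_{t+1}=A_{L+1}\bar x_t+B_{L+1}\bar u_t+\bar w_t,
\]
and, for $X\in\{Q,R\}$,
\begin{equation}\label{eq:split}
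v^\top Xv=\sum_{l=1}^L\sum_{i\in\cN^l}(\tilde v^i)^\top X_l\tilde v^i+\bar v^\top X_{L+1}\bar v .
\end{equation}

The matrices $Q_l,R_l$ inherit symmetry from $Q,R$. To see that they are positive definite, apply \eqref{eq:split} to a vector whose only nonzero components are $a$ and $-a$ at two agents of $\cN^l$, or to a vector with no deviations. Also $\Phi_l\succ0$, because the maps $w\mapsto\tilde w^i$ (for $m_l\ge2$) and $w\mapsto\bar w$ are onto.

Under \eqref{eq:policy}, each deviation and the mean evolve as the closed loop of the corresponding gain $K^l$. If all these gains are stable, every noiseless joint trajectory tends to zero, so $K$ is stable. By \eqref{eq:split}, $C(K)$ is the sum of the time-average costs of the deviations and the mean. The cost \eqref{eq:cost} is linear in $(\Phi,Z)$, so the deviations in $\cN^l$ contribute $m_lJ_l(K^l)$ in total. The mean contributes $J_{L+1}(K^{L+1})$.

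For optimality, note that in any instance $E_K=0$ holds exactly when $u=-Kx$ minimizes
\[
u^\top Ru+(Ax+Bu)^\top P_K(Ax+Bu)
\]
for every $x$. Since $x^\top P_Kx$ is the total cost of a noiseless trajectory, the joint form of this expression is the sum of the auxiliary ones, as in \eqref{eq:split}. The policy $K_*$ minimizes every summand. Hence $E_{K_*}=0$ in the joint system, and Lemma~\ref{lem:dom} shows that no stable joint gain has a smaller cost. \qed

\subsection{Proof of Lemma~\ref{lem:dom}}

Since $H_K\succeq rI$, the right side of \eqref{eq:adv} is at least
\[
r^{-1}(r\Delta+E_K)^\top(r\Delta+E_K)-r^{-1}E_K^\top E_K\succeq-r^{-1}E_K^\top E_K .
\]
Take the trace of \eqref{eq:adv} against $\Sigma_G$. By \eqref{eq:lyap} and \eqref{eq:cost}, the left side becomes $\tr(S_G\Sigma_G)-\tr(P_KW)=J(G)-J(K)$. The right side is at least $-\|\Sigma_G\|\,\|E_K\|_{\mathrm F}^2/r$. \qed

\subsection{Proof of Lemma~\ref{lem:step}}

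Fix a vector $x$, and put $e=E_Kx$ and $d=Dx$. With $\Delta=-\eta(E_K+D)$, the quadratic form of the right side of \eqref{eq:adv} at $x$ is at most
\[
\eta\Big(-2e^\top(e+d)+\tfrac43\|e+d\|^2\Big)=\eta\Big(2\|d\|^2-\tfrac12\|e\|^2-\tfrac16\|e-2d\|^2\Big).
\]
The error term is a fraction of the new stage cost: $2\eta\|d\|^2\le\theta q\|x\|^2\le\theta\,x^\top S_Gx$. Moving it to the left side of \eqref{eq:adv} gives
\begin{equation}\label{eq:cert}
(1-\theta)S_G+F_G^\top P_KF_G\preceq Y,\qquad\text{where } Y:=P_K-\tfrac\eta2E_K^\top E_K .
\end{equation}
In particular $0\preceq Y\preceq P_K$, so \eqref{eq:cert} implies $(1-\theta)S_G\preceq Y-F_G^\top YF_G$. Multiply by $(F_G^t)^\top$ on the left and by $F_G^t$ on the right, and sum. The right side telescopes:
\[
(1-\theta)\sum_{t=0}^{T-1}(F_G^t)^\top S_GF_G^t\preceq Y-(F_G^T)^\top YF_G^T\preceq Y\qquad\text{for all }T\ge1 .
\]
Since $\theta<1$ and $S_G\succ0$, this forces $F_G^t\to0$, so $G$ is stable. Letting $T\to\infty$ gives $(1-\theta)P_G\preceq Y$. \qed

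\end{document}
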